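\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Periodic scheduling of marked graphs on shared resources:\\ the number of tokens needed for the maximal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers Marked Graphs (MG) whose $N$ transitions take unit time and are statically mapped on shared resources. If the busiest resource carries $p$ transitions, the execution rate is at most $1/p$. We prove that every live MG reaches this rate exactly, with period $p$, once each of its marked places holds $C(N/p)\log^8N$ tokens, where $C$ is an absolute constant. This is tight up to the power of the logarithm: every cycle needs $N/p$ tokens, and some need $\Omega((N/p)\log p/\log\log p)$. When the MG is a disjoint union of initially empty chains, a buffer of size $O(\log^8N)$ per resource suffices. With forks, polynomial buffers can be necessary. The upper bounds are existence results and do not come with a polynomial algorithm.
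\end{abstract}

\section{Introduction}

A System-on-Chip with fixed communication patterns can be modeled by a marked graph and scheduled statically. The designer then wants the maximal execution rate with little storage. Millo and de Simone \cite{MS} show that these goals are compatible when every transition has its own hardware. They equalize the latencies, schedule the transitions with balanced binary words, and obtain the maximal rate with places of size at most two in the steady regime.

On a network-on-chip or a multiprocessor, many transitions compete for one link or one processor. A resource which serves $p$ transitions limits the rate to $1/p$. This rate is easily reached with a token in every place, which may mean $p$ tokens per resource. With few tokens it is much harder, because a fully loaded resource has no spare step in which to recover from a delay. The question is whether the maximal rate remains compatible with little storage.

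We answer it for unit-time transitions and an arbitrary fixed mapping. Let $N$ be the number of transitions, so that $N/p$ is the average number of busy resources at rate $1/p$.
\begin{itemize}
\item A live MG runs at rate exactly $1/p$ with $B=O((N/p)\log^8N)$ iterations in progress, provided that each initially marked place holds at least $B$ tokens (Theorem \ref{th_mg}). For an acyclic MG with empty places, this condition is void.
\item For a disjoint union of initially empty chains, the storage is also evenly spread: every resource stores $O(\log^8N)$ tokens (Theorem \ref{th_routes}).
\item The logarithms cannot be replaced by a constant, even with two resources. A factor $\log p/\log\log p$ can be necessary (Theorem \ref{th_log}).
\item The bound per resource does not extend to forks. Some unions of stars run at rate $1/(2p)$ with buffers of size $2$, but need a buffer of size $\Omega(N^{1/8})$ at rate $1/p$ (Theorem \ref{th_fork}).
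\end{itemize}

\paragraph{Related works}
Hillion and Proth \cite{HP} model cyclic job shops by MGs. They show that enough jobs in process saturate the bottleneck machine, and they study how to minimize this number. Exact periodic attainment of the load bound has recently been proved for flexible job shops \cite{ZQCM}.

For chains, the problem is periodic packet routing on fixed paths. Leighton, Maggs and Rao \cite{LMR} obtain constant buffers at a constant fraction of the maximal rate. Andrews {\em et al.} \cite{AFHLZ} reach every fixed fraction below one, with constants which depend on that fraction. See also \cite[Chapter 6]{Sch}. These methods use the spare capacity to absorb random fluctuations. At rate exactly $1/p$, we know of no published general bound on the storage per resource which is subpolynomial in $p$.

The proof borrows several ideas. Adding latencies before scheduling follows \cite{MS}, although the criterion is different. Our criterion is inspired by Lewis weights \cite{CP}, and the fixed point map has the form used by Nash \cite{Nash}. Lemma \ref{lem_sup} is a chaining argument in the manner of \cite{GRR}. Fixing random delays from coarse to fine scales follows Rothvo\ss\ \cite{Rot}, and doing so by conditioning is related to stochastic localization \cite{Eld}. Theorem \ref{th_fork} adapts the Hadamard example of discrepancy theory \cite{Mat}.

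\paragraph{Outline}
Section \ref{sec_overview} describes the construction informally. Section \ref{sec_mg} defines the model and Section \ref{sec_eq} chooses the latencies. Section \ref{sec_bal} builds the execution and proves its correctness. Section \ref{sec_low} gives the lower bounds and Section \ref{sec_disc} discusses the results.

\section{Construction overview}
\label{sec_overview}

\paragraph{Inputs and outputs}
The input is a family of chains, called routes, with their mapping. The output is a slot modulo $p$ for each transition. A general MG is handled at the end, by listing its transitions along one route.

If the routes receive independent random phases, the number of requests to a resource during half a period can fluctuate by $\sqrt p$ or more. We need the sequence of requests to be almost balanced: two factors of equal length must contain the same number of requests, up to a polylogarithmic error.

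\paragraph{Equalization}
A portion of a route has a usage vector, which counts its transitions on each resource. Advancing one portion can be compensated by slightly delaying many others, provided that their usage vectors cover the same direction. A portion with an unusual vector cannot be compensated, so it must be slowed down. Slowing it down changes which other portions are unusual. Brouwer's theorem resolves this circularity at all time scales at once, and a dimension count bounds the latency added to each resource.

\paragraph{Balancing}
The routes are cut into pieces, and each piece is driven by its own clock. Initially a clock is a probability distribution spread over a whole period, so the expected demand is perfectly uniform. The width of the distributions is then halved repeatedly. The pieces form two teams. When one team is narrowed at random, the distributions of the other are slightly tilted to cancel most of the error. The final clocks are ordinary increasing functions, and Hall's theorem turns them into slots.

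\section{Marked graph with shared resources}
\label{sec_mg}

\subsection{Semantics of execution}

\begin{defn}[Marked graph, mapping]
An MG is a directed multigraph whose $N\ge2$ vertices are called transitions and whose arcs are called places. Each place initially holds some number of tokens. The MG is live if every cycle holds a token.

A mapping assigns to every transition $u$ a resource $e(u)\in\{1,\dots,m\}$. The load $\ell_e\ge1$ of a resource is its number of transitions. We write $\ell=(\ell_e)_e$ and $p=\max_e\ell_e$. A place $(u,v)$ belongs to the resource $e(v)$. The buffer of a resource contains the tokens of all its places.
\end{defn}

\begin{defn}[Execution, rate]
At each step $t=1,2,\dots$ a set of transitions fires, at most one per resource. A firing removes from each input place a token present before the step, and adds a token to each output place. A transition without input place can always be fired.

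An execution has rate $r$ if every transition fires $rt+o(t)$ times in the first $t$ steps. It has period $p$ if every transition fires a first time and then exactly every $p$ steps.
\end{defn}

No rate exceeds $1/p$, and an execution with period $p$ has rate $1/p$.

\subsection{Routes and slots}

A {\em route} is a chain $u_1\to u_2\to\dots\to u_d$ whose places are initially empty. It may use a resource many times. Until Section \ref{sec_ext}, the MG is a disjoint union of routes.

\begin{lem}[From slots to an execution]
\label{lem_slots}
Let integers $\theta(u)$ be given which are distinct modulo $p$ on each resource. There is an execution with period $p$ in which no place holds more than one token. Moreover, a place $(u,v)$ with $\theta(u)<\theta(v)$ is marked after step $t$ only if $t\in[\theta(u),\theta(v))+p\Z$.
\end{lem}
\begin{proof}
Along each route, choose positive integers $\theta'(u)\equiv\theta(u)\pmod p$ with $1\le\theta'(v)-\theta'(u)\le p$ for every place $(u,v)$. Fire $u$ at the steps $\theta'(u)+kp$, $k\ge0$. If $\theta(u)<\theta(v)$, then $\theta'(v)-\theta'(u)\le\theta(v)-\theta(u)$.
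\end{proof}

\subsection{Parameters and a classical result}

Let $\kappa$ be a sufficiently large absolute integer. We set
\[
L=\lceil\log_2N\rceil,\quad J=\lfloor\log_2p\rfloor,\quad s_j=2^{-j}p,\quad \lambda=\kappa L^7,\quad \eta=\frac{L^2}{\lambda}=\frac1{\kappa L^5}.
\]
Thus $1\le s_J<2$. In the lemmas, propositions and proofs, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\kappa$. Lemma \ref{lem_slots} always gives buffers of size at most $p$. So, to prove a bound $O(L\lambda)$, we may assume that $p\ge\lambda$ and that $N$ is large.

We write $\one_e$ for the unit vectors of $\R^m$, $|a|$ for the Euclidean norm and $a^{\otimes2}=aa^{T}$. For symmetric matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. For positive definite $H$, we put
\[
\|a\|_H=(a^TH^{-1}a)^{1/2}.
\]
We use the following form of the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. It includes the scalar case.

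\begin{lem}[Bernstein inequality]
\label{lem_bern}
Let $Y_i$ be finitely many independent centered symmetric random matrices of order at most $N$, with $\|Y_i\|\le\beta$ and $\|\sum_i\E Y_i^2\|\le\nu$. With probability at least $1-N^{-10}$, $\|\sum_iY_i\|=O(\sqrt{\nu L}+\beta L)$.
\end{lem}

In particular, take independent positive semidefinite matrices of norm $O(\eta)$ whose expected sum has norm $O(1)$. After centering, $\beta$ and $\nu$ are $O(\eta)$. So the sum is within $O(\sqrt{\eta L})$ of its expectation, with the same probability.

\section{Equalization}
\label{sec_eq}

\subsection{Dates and counters}

Suppose that each place $g$ has a real latency $w_g>0$. Each route receives its own copy of $\R$, called its axis. Its first transition has date $0$, and $b(v)=b(u)+w_g$ for every place $g=(u,v)$. The place $g$ occupies the interval $[b(u),b(v))$. These intervals are disjoint. The {\em counter} of the route is
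\[
F(z)=\sum_{u:\ b(u)\le z}\one_{e(u)} .
\]
We shall also use {\em periodic counters}, which are step functions such that $F(z+p)-F(z)$ is constant.

\begin{defn}[Gram matrix]
For a finite family of counters and $s>0$, let
\[
\Gamma(h)=\frac1p\sum_F\int\bigl(F(z+h)-F(z)\bigr)^{\otimes2}dz,\qquad
H(s)=\lambda\,\Id+\frac1s\int_0^s\Gamma(h)\,dh .
\]
The integral in $z$ is over $\R$ for counters of routes, and over $[0,p]$ for periodic counters.
\end{defn}

\begin{lem}[Comparison of scales]
\label{lem_scale}
Let $k\ge1$ be an integer. If $|h|\le ks$, then $\Gamma(h)\preceq6k^2(H(s)-\lambda\Id)$. Hence, for $0<s'\le ks$,
\[
H(s')-\lambda\Id\preceq6k^2(H(s)-\lambda\Id)\qquad\text{and}\qquad H(s')\preceq6k^2H(s).
\]
\end{lem}
\begin{proof}
Fix a vector $a$. The function $n(h)=(a^T\Gamma(h)a)^{1/2}$ is even, and it is subadditive by the triangle inequality in $L^2$. Let $\alpha$ be the mean of $n^2$ on $[0,s]$. For $0\le h\le s$, average $n(h)^2\le2n(x)^2+2n(h-x)^2$ over $x\in[0,s]$. This gives $n(h)^2\le6\alpha$. In general, use $n(h)\le k\,n(h/k)$.
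\end{proof}

\subsection{Choice of the latencies}

Let $G_j$ be the matrix $H(s_j)$ for the counters of the routes. A {\em window} of level $j\in\{0,\dots,J\}$ is an open interval $I$ of length $s_j$ on the axis of a route. If $F$ is the counter of this route, the {\em spread} of $I$ is
\[
\sigma(I)=\frac1{s_j^2}\iint_{z<z'\text{ in }I}\|F(z')-F(z)\|_{G_j}^2\,dz\,dz' .
\]
The window is {\em bad} if $\sigma(I)>2/\lambda$.

\begin{lem}[Existence of equalized latencies]
\label{lem_eq}
There are latencies $w_g\ge4\lambda$, of sum at most $4(J+2)\lambda p$ on each resource, for which no window is bad.
\end{lem}
\begin{proof}
Put $X=4(J+1)\lambda p$ and $w_g=4\lambda+x_g$. We require that $x_g\ge0$, and that the $x_g$ sum to $X$ on every resource which has a place. These vectors form a product of simplices. They satisfy the required bounds, because a resource has at most $p$ places.

For $g=(u,v)$, let $y_g$ be the maximum of
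\[
\max\bigl\{0,\ \min\{\sigma(I)-2/\lambda,\ b(u)-z,\ z+s_j-b(v)\}\bigr\}
\]
over the windows $I=(z,z+s_j)$ of its route. Thus $y_g>0$ exactly when $[b(u),b(v)]$ lies in a bad window. The matrices $G_j$ and the spreads are continuous in the dates and in $z$, and only $z\in[b(u)-p,b(u)]$ matters. So $y_g$ is continuous in $x$. Let $Y_e$ be the sum of the $y_g$ on the resource $e$. By Brouwer's theorem, the map
\[
x_g\longmapsto X\,\frac{x_g+y_g}{X+Y_e}\qquad(g\text{ a place of }e)
\]
has a fixed point. At this point, $x_gY_e=Xy_g$. Let $R=\{e:Y_e>0\}$. On a resource of $R$, $x_g>0$ implies $y_g>0$. Therefore
\begin{equation}
\label{eq_cover}
\text{the union of the bad windows has measure at least }X|R|.
\end{equation}

We now bound this measure from above. Consider $k$ disjoint bad windows of level $j$. In each one, every transition except the first has its input place inside the window, so its resource is in $R$. Hence every increment $a=F(z')-F(z)$ in such a window is within Euclidean distance $1$ of the coordinate subspace $\R^R$. Let $\Pi$ be the orthogonal projection on $G_j^{-1/2}\R^R$. Since $G_j\succeq\lambda\Id$,
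\[
\|a\|_{G_j}^2\le|\Pi G_j^{-1/2}a|^2+1/\lambda .
\]
Since the windows are disjoint, the sum of their matrices $s_j^{-2}\iint a^{\otimes2}$ is at most $(p/s_j)G_j$. The trace of $\Pi$ is $|R|$, so summing the spreads gives
\[
2k/\lambda\le(p/s_j)|R|+k/\lambda,\qquad\text{that is,}\qquad ks_j\le\lambda p|R| .
\]
Take a maximal disjoint family. Its windows, tripled about their centers, cover all the bad windows of level $j$. So the union of all bad windows has measure at most $3(J+1)\lambda p|R|$. With \eqref{eq_cover}, this forces $R=\emptyset$. Then $k=0$ at every level.
\end{proof}

These latencies are fixed from now on. The next lemma passes from an average over a window to every increment.

\begin{lem}[All increments are small]
\label{lem_sup}
If $F$ is the counter of a route, $0\le j\le J$ and $|z'-z|\le s_j$, then $\|F(z')-F(z)\|_{G_j}^2=O(\eta)$.
\end{lem}
\begin{proof}
Let $I_j$ be a closed interval of length $s_j$ containing $z$ and $z'$. Choose closed intervals $I_j\supset I_{j+1}\supset\dots\supset I_J\ni z$, with $I_l$ of length $s_l$. Let $\bar F_l$ be the mean of $F$ on $I_l$. Lemma \ref{lem_scale} gives $G_l\preceq6G_j$. With Jensen's inequality,
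\[
\|\bar F_{l+1}-\bar F_l\|_{G_j}^2\le6\|\bar F_{l+1}-\bar F_l\|_{G_l}^2\le24\,\sigma(I_l)\le48/\lambda .
\]
The interval $I_J$ contains at most one date, so $\|F(z)-\bar F_J\|_{G_j}^2\le1/\lambda$. Hence $\|F(z)-\bar F_j\|_{G_j}=O(L/\sqrt\lambda)$. The same holds for $z'$.
\end{proof}

\subsection{From routes to periodic pieces}

We declare some places {\em cut}. They divide the routes into {\em pieces}, which keep their dates. A cut place will impose no constraint on the slots, and it costs at most one token by Lemma \ref{lem_slots}. The periodic counter of the piece $i$ is
\[
F_i(z)=\sum_{u\in i}\Bigl\lfloor\frac{z-b(u)}p\Bigr\rfloor\one_{e(u)} .
\]
From now on $\Gamma$ and $H(s)$ refer to the family $(F_i)$, and $H_j=H(s_j)$.

\begin{proposition}[Equalized pieces]
\label{prop_pieces}
One can cut $O(L\lambda)$ places per resource so that the dates of each piece span less than $p/2$ and, for all $i$ and $0\le j\le J$,
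\begin{equation}
\label{eq_small}
\|F_i(z')-F_i(z)\|_{H_j}^2=O(\eta)\qquad\text{whenever }|z'-z|\le4s_j .
\end{equation}
\end{proposition}
\begin{proof}
On every axis, draw one independent uniform point in each cell $[kp/4,(k+1)p/4)$. Cut the places which contain a point. The dates of a piece then span less than $p/2$. The number of points in the places of a resource is a sum of independent indicators, with mean at most $16(J+2)\lambda$. By Lemma \ref{lem_bern}, some outcome makes all these numbers $O(L\lambda)$.

Let $0<h\le p/4$. An interval of length $h$ contains dates of at most three pieces of a route. It also meets at most one translate by $p\Z$ of the set of dates of a given piece. Since $(a_1+a_2+a_3)^{\otimes2}\preceq3\sum_la_l^{\otimes2}$, we get $G_j\preceq3H_j$ for $j\ge2$. Moreover, an increment of $F_i$ over length $h$ is an increment of the counter of its route over length at most $h$.

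Lemma \ref{lem_sup} now gives \eqref{eq_small} for $j\ge2$ and $|z'-z|\le s_j$. For the other cases, split the interval into at most $16$ parts, and use $H_2\preceq6H_j$ when $j<2$.
\end{proof}

\section{Balanced scheduling on shared resources}
\label{sec_bal}

\begin{thm}[Maximal rate with small buffers]
\label{th_routes}
A disjoint union of routes with $N$ transitions, under any mapping with maximal load $p$, has an execution with period $p$ in which every buffer always holds $O(\log^8N)$ tokens.
\end{thm}

The main part of the proof builds a clock for each piece. For a function of $t\in\Z$, we write $\Delta f(t)=f(t+1)-f(t)$. Any other variable is kept fixed.

\begin{proposition}[Balanced clocks]
\label{prop_clocks}
There are functions $c_i:\Z\to\R$, with $c_i(t+p)=c_i(t)+p$ and $1/2\le\Delta c_i\le2$, such that:
\begin{itemize}
\item[(a)] for some constant vector $a_0$ and all $t$, every coordinate of $\sum_iF_i(c_i(t))-t\ell/p-a_0$ has absolute value at most $\lambda/2$;
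\item[(b)] for all $t$ and $e$, there are $O(L\lambda)$ pieces $i$ such that $c_i(t)$ lies, modulo $p$, in an uncut place of $i$ which belongs to $e$.
\end{itemize}
\end{proposition}

\subsection{Construction details}

Let $X_0,\dots,X_{J+1}$ be independent, with $X_l$ uniform on $[0,s_l]$. Let $K_j$ be the density of $X_j+\dots+X_{J+1}$. For $j\le J$,
\begin{equation}
\label{eq_kernel}
K_j(z)=\frac1{s_j}\int_0^{s_j}K_{j+1}(z-x)\,dx .
\end{equation}
So $K_j$ is supported in $[0,2s_j]$, is at most $1/s_j$, and is $(2/s_j^2)$-Lipschitz. It is at least $1/(2s_j)$ on the interval of length $s_j$ which starts at the median of $K_{j+1}$.

\begin{defn}[State of a piece]
A state of level $j$ consists of a center $c(t)$ and a positive weight $\omega(z,t)$, for $t\in\Z$, with $c(t+p)=c(t)+p$ and $\omega(z+p,t+p)=\omega(z,t)$. We put $W(t)=[c(t),c(t)+2s_j]$. The weight $\omega(\cdot,t)$ is defined on $W(t-1)\cup W(t)\cup W(t+1)$.

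The state defines the probability density $\rho(z,t)$ proportional to $K_j(z-c(t))\,\omega(z,t)$. For the piece $i$, $\mu_i(t)$ and $\Cov_i(t)$ are the mean and the covariance matrix of $F_i(z)$ under $\rho_i(\cdot,t)$.
\end{defn}

\subsubsection*{Step 1: initialization}

Each piece independently chooses one of two teams and a phase $\varphi_i\in[0,p)$, both uniformly. It starts at level $0$ with $c_i(t)=t+\varphi_i$ and $\omega_i=1$. The mean of $\lfloor z/p\rfloor$ on $[x,x+p]$ is $x/p$, and $X_0$ is uniform on $[0,p]$. So, for a constant vector $a_0$,
\begin{equation}
\label{eq_start}
\sum_i\mu_i(t)=t\ell/p+a_0 .
\end{equation}

There are then $2J$ rounds. In a round, Step 2 is applied to one team and Step 3 to the other. The roles alternate. Thus, when a team is narrowed from level $j$, the other has level $j$ or $j+1$.

\subsubsection*{Step 2: narrow one team}

For a piece of level $j$ and $x\in[0,s_j]$, put
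\[
Z(x,t)=\int K_{j+1}(z-c(t)-x)\,\omega(z,t)\,dz .
\]
Let $\pi(\cdot,t)$ be the probability density on $[0,s_j]$ proportional to $Z(\cdot,t)$. The piece draws a fresh uniform $U\in[0,1]$, {\em the same for all $t$}. Let $\xi(t)$ be the $U$-quantile of $\pi(\cdot,t)$. The new state has level $j+1$, center $c(t)+\xi(t)$ and the same weight. This is well defined because the new $W(t)$ lies in the old one.

By \eqref{eq_kernel}, the new density $\rho'$ satisfies $\E\rho'(z,t)=\rho(z,t)$. The error of the round is therefore a sum of independent centered vectors, indexed by the narrowed team:
\[
f(t)=\sum_if_i(t),\qquad f_i(t)=\int F_i(z)\bigl(\rho_i'(z,t)-\rho_i(z,t)\bigr)dz .
\]

\subsubsection*{Step 3: tilt the other team}

Let $Q(t)=\lambda\Id+\sum_k\Cov_k(t)$, where $k$ ranges over the other team. The weight of each such piece is multiplied by $1+\gamma_k$, where
\[
\gamma_k(z,t)=-\bigl\langle Q(t)^{-1}(F_k(z)-\mu_k(t)),\ f(t)\bigr\rangle .
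\]
The draws will be chosen so that $|\gamma_k|<1$. Since $\int\gamma_k\rho_k\,dz=0$, the new density is exactly $(1+\gamma_k)\rho_k$. So $\mu_k$ changes by $-\Cov_kQ^{-1}f$. Over the whole round, the sum of all the means changes by
\begin{equation}
\label{eq_residual}
f-(Q-\lambda\Id)Q^{-1}f=\lambda Q^{-1}f .
\end{equation}
Steps 2 and 3 both preserve the periodicity of the states.

\subsection{Correctness of the construction}

\subsubsection*{The invariants}

Each team must remain a representative sample of the pieces, at the current scale and at all finer ones. A {\em test} is a family of $p$-periodic functions $A_i(x)$ with positive semidefinite values, such that
\[
\|A_i(x)\|=O(\eta)\qquad\text{and}\qquad\|\bar A\|=O(1),\qquad\text{where }\bar A=\sum_i\frac1p\int_0^pA_i(x)\,dx .
\]
For $0\le j\le J$, let $C_{i,j}(x)$ be the covariance of $F_i$ under the density $K_j(\cdot-x)$, and let
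\[
V_{i,j}(x)=\frac1{s_j^2}\iint_{[x,x+4s_j]^2}\bigl(F_i(z)-F_i(z')\bigr)^{\otimes2}dz\,dz' .
\]
We have $C_{i,j}\preceq V_{i,j}$. With the same bar notation, Lemma \ref{lem_scale} gives $\bar V_j\preceq O(1)H_j$. Together with the lower bound on $K_j$, it also gives
\begin{equation}
\label{eq_lower}
\bar C_j=\frac12\iint K_j(z)K_j(z')\Gamma(z-z')\,dz\,dz'\succeq\frac1{8s_j}\int_0^{s_j/2}\Gamma(h)\,dh\succeq\frac{H_j-\lambda\Id}{384}.
\end{equation}
We use the following tests, each with a level.
\begin{itemize}
\item At each level $j$: $H_j^{-1/2}V_{i,j}H_j^{-1/2}$ and $H_j^{-1/2}C_{i,j}H_j^{-1/2}$. Their values have norm $O(\eta)$ by \eqref{eq_small}.
\item At level $J$, for each resource $e$: $\eta$ times the number of transitions of $i$ on $e$ with a date in $(x,x+4]+p\Z$. This number is at most one, and $\bar A\le4\eta$.
\item At level $J$, for each resource $e$: $1/(L\lambda)$ times the indicator that $x$ lies, modulo $p$, in an uncut place of $i$ belonging to $e$. Here $\bar A=O(1)$ by Lemma \ref{lem_eq}.
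\end{itemize}

Put $\varepsilon=\kappa^{-1/3}L^{-2}$ and $\delta=\kappa^{-1/4}L^{-1}$. Note that $\sqrt{\eta L}=\kappa^{-1/2}L^{-2}$. For large $\kappa$, a quantity $O(\sqrt{\eta L})$ is thus at most $\varepsilon$, and a quantity $O(L\varepsilon)$ is at most $\delta$. Also $(J+1)\delta\le2\kappa^{-1/4}$. We maintain three invariants for each team, where $j$ is its current level.
\begin{itemize}
\item[(A)] Every weight is the product of the factors $1+\gamma$ received so far, at most $J$ in number. They satisfy $|\gamma|\le\varepsilon$ and $|\Delta\gamma|\le\varepsilon/s_j$ wherever these are defined.
\item[(B)] Every center satisfies $|\Delta c-1|\le j\delta$.
\item[(C)] For every $t$ and every test of level $k\ge j$, the forecast
\[
\Phi(t)=\sum_{i\text{ in the team}}\E\,A_i\bigl(c_i(t)+X_j+\dots+X_{k-1}\bigr)
\]
satisfies $\|\Phi(t)-\bar A/2\|\le(j+1)\delta$. The expectation is over the $X_l$ only.
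\end{itemize}

\begin{lem}[Consequences of the invariants]
\label{lem_cons}
Write $s=s_j$ and $H=H_j$.
\begin{itemize}
\item[(i)] For a state of level $j$ satisfying (A) and (B), $\rho=O(1/s)$ and $\Delta\rho=O(1/s^2)$. At time $t$, both are supported in $[c(t),c(t)+4s]$.
\item[(ii)] Let $h$ be supported in $[x,x+4s]$, with $\int h=0$ and $h=O(1/s)$. Then $a=\int F_ih$ satisfies $a^{\otimes2}\preceq O(1)V_{i,j}(x)$ and $\|a\|_H^2=O(\eta)$.
\item[(iii)] For a team of level $j$ satisfying (A)--(C), with $Q$ defined from this team as in Step 3,
\[
\sum_{i\text{ in the team}}V_{i,j}(c_i(t))\preceq O(1)H,\qquad Q(t)\succeq\Omega(1)H,\qquad\pm\Delta Q(t)\preceq O(1/s)H .
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) By (A), $\omega=1+O(L\varepsilon)\in[1/2,2]$ and $\Delta\omega=O(L\varepsilon/s)$. By (B), $1/2\le\Delta c\le2\le2s$, which gives the supports. The difference of $K_j(z-c(t))\omega(z,t)$ is $O(1/s^2)$. The normalizing integral lies in $[1/2,2]$ and its difference is $O(1/s)$.

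(ii) Write $a=(4s)^{-1}\iint_{[x,x+4s]^2}(F_i(z)-F_i(z'))h(z)\,dz\,dz'$. Apply the Cauchy--Schwarz inequality and \eqref{eq_small}.

(iii) The first bound is (C) for the test $V$ of level $j$. For the others, use
\[
\Cov_i(t)=\frac12\iint\bigl(F_i(z)-F_i(z')\bigr)^{\otimes2}\rho_i(z,t)\rho_i(z',t)\,dz\,dz' .
\]
By (i), $\pm\Delta\Cov_i(t)\preceq O(1/s)V_{i,j}(c_i(t))$, which gives the third bound. Since $\rho_i(z,t)\ge K_j(z-c_i(t))/4$, we have $16\Cov_i(t)\succeq C_{i,j}(c_i(t))$. So (C) and \eqref{eq_lower} give
\[
16\,Q(t)\succeq\lambda\Id+\bar C_j/2-2\kappa^{-1/4}H\succeq\bigl(1/768-2\kappa^{-1/4}\bigr)H.\qedhere
\]
\end{proof}

\subsubsection*{Preservation of the invariants}

\begin{lem}[One round]
\label{lem_round}
Suppose that both teams satisfy (A)--(C). The draws of the next round can be chosen so that (A)--(C) still hold afterwards and, for every $t$, each coordinate of $\sum_i\mu_i(t)$ changes by $O(\sqrt{\lambda L})$.
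\end{lem}
\begin{proof}
Let $j$ be the level of the team to be narrowed, $s=s_j$ and $H=H_j$. By Lemma \ref{lem_scale}, $H_j$ and $H_{j+1}$ are within constant factors of each other. So the norm and matrix bounds of Lemma \ref{lem_cons} hold for the other team with the same $s$ and $H$. We apply Lemma \ref{lem_bern} several times, and count the applications at the end.

{\em The centers.} Put $k(z,t)=K_{j+1}(z-c(t)-x)$. Since $\int\Delta k\,dz=0$,
\[
\Delta Z(x,t)=\int\Delta k(z,t)\,\bigl(\omega(z,t+1)-1\bigr)dz+\int k(z,t)\,\Delta\omega(z,t)\,dz=O(L\varepsilon/s).
\]
Also $Z=1+O(L\varepsilon)$. Hence $\pi=(1+O(L\varepsilon))/s$ and $\Delta\pi=O(L\varepsilon/s^2)$. The distribution functions at times $t$ and $t+1$ differ by $O(L\varepsilon/s)$, and their slopes are at least $1/(2s)$. So $|\Delta\xi|=O(L\varepsilon)\le\delta$. The narrowed team thus satisfies (B) for every draw. It keeps (A) because $s_{j+1}<s_j$.

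{\em The forecasts.} For a test of level at least $j+1$, the new forecast at time $t$ is a sum of independent positive semidefinite matrices of norm $O(\eta)$. The density of $\xi_i(t)$ is within a factor $1\pm O(L\varepsilon)$ of that of $X_j$. So the expected new forecast is within $O(L\varepsilon)$ of the old one. Lemma \ref{lem_bern} adds a deviation $O(\sqrt{\eta L})$. The total change is at most $\delta$, which gives (C). The centers of the other team do not move, so it keeps (B) and (C).

{\em The error.} By Lemma \ref{lem_cons}(i) for the old and the new states, part (ii) applies to $\rho_i'-\rho_i$ and to $s\Delta(\rho_i'-\rho_i)$. In both cases $x$ is the old center $c_i(t)$, which does not depend on the draws. Let $v$ be a vector which does not depend on the draws either. The variables $\langle v,f_i(t)\rangle$ are independent, centered and $O(\sqrt\eta\,|H^{1/2}v|)$. By part (iii), their variances sum to $O(|H^{1/2}v|^2)$. The same holds for $s\langle v,\Delta f_i(t)\rangle$. As $\eta L\le1$, Lemma \ref{lem_bern} gives
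\begin{equation}
\label{eq_error}
|\langle v,f(t)\rangle|+s\,|\langle v,\Delta f(t)\rangle|=O\bigl(\sqrt L\,|H^{1/2}v|\bigr).
\end{equation}

{\em The tilts.} The matrix $Q$ is computed from the other team, so it does not depend on the draws. Since $Q\succeq\Omega(1)H$, every vector $a$ satisfies
\begin{equation}
\label{eq_inverse}
|H^{1/2}Q^{-1}a|=O(\|a\|_H).
\end{equation}
Fix a piece $k$ of that team and a point $z$. Put $a(t)=F_k(z)-\mu_k(t)$ and $v(t)=Q(t)^{-1}a(t)$. If $\gamma_k(z,t)$ is defined, then $\|a(t)\|_H=O(\sqrt\eta)$ by \eqref{eq_small}. So \eqref{eq_error} and \eqref{eq_inverse} give $|\gamma_k(z,t)|=O(\sqrt{\eta L})\le\varepsilon$.

Next, $\|\Delta a\|_H=\|\Delta\mu_k\|_H=O(\sqrt\eta/s)$ by Lemma \ref{lem_cons}(i) and (ii). We have
\[
\Delta v(t)=Q(t+1)^{-1}\bigl(\Delta a(t)-\Delta Q(t)\,v(t)\bigr),
\]
so $|H^{1/2}\Delta v(t)|=O(\sqrt\eta/s)$ by \eqref{eq_inverse} and the bound on $\Delta Q$. Then \eqref{eq_error} gives
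\[
|\Delta\gamma_k(z,t)|\le|\langle\Delta v(t),f(t+1)\rangle|+|\langle v(t),\Delta f(t)\rangle|=O(\sqrt{\eta L}/s)\le\varepsilon/s .
\]
This proves (A) for the tilted team.

{\em The remaining error.} The coordinate $e$ of \eqref{eq_residual} is $\langle v,f(t)\rangle$ with $v=\lambda Q(t)^{-1}\one_e$. Since $\|\one_e\|_H\le\lambda^{-1/2}$, it is $O(\sqrt{\lambda L})$ by \eqref{eq_error} and \eqref{eq_inverse}.

{\em The number of events.} By periodicity, only $p\le N$ values of $t$ matter. For each one, there are $O(N)$ tests, at most $N$ coordinates, and $O(N)$ pairs $(k,F_k(z))$, because $z$ ranges over an interval of length $O(p)$. So we have excluded $O(N^2)$ events, each of probability at most $N^{-10}$. Some outcome avoids all of them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_clocks}]
After Step 1, (A) and (B) are trivial. Each forecast is a sum of independent positive semidefinite terms, with expectation $\bar A/2$. By Lemma \ref{lem_bern} and a union bound, some choice of teams and phases satisfies (C).

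Apply Lemma \ref{lem_round} $2J$ times, and let $c_i$ be the final centers. The bounds on $\Delta c_i$ follow from (B). Property (b) is (C) for the last kind of test, summed over the two teams.

By \eqref{eq_start}, the coordinates of $\sum_i\mu_i(t)-t\ell/p-a_0$ are $O(L\sqrt{\lambda L})=O(\lambda/L^2)$. The final density $\rho_i(\cdot,t)$ is supported in $[c_i(t),c_i(t)+4]$. So the coordinate $e$ of $\sum_i(\mu_i(t)-F_i(c_i(t)))$ lies between $0$ and the number of dates counted by the second kind of test. By (C), this number is $O(1/\eta)=O(\lambda/L^2)$. Since $N$ is large, (a) follows.
\end{proof}

\subsection{From clocks to schedule}

\begin{proof}[Proof of Theorem \ref{th_routes}]
For a transition $u$ of the piece $i$, let $r(u)$ be the least integer $t$ with $c_i(t)\ge b(u)$. We say that $u$ requests its resource at the steps $r(u)+p\Z$. We have
\[
\lfloor(c_i(t)-b(u))/p\rfloor=\lfloor(t-r(u))/p\rfloor .
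\]
By Proposition \ref{prop_clocks}(a), any $k$ consecutive steps therefore contain at most $k+\lambda$ requests to a given resource.

We choose $\theta(u)\in\{r(u),\dots,r(u)+\lambda\}$, distinct modulo $p$ on each resource, by Hall's theorem. Consider a set of transitions of one resource and the union of their arcs in $\Z/p\Z$. If the union is the whole circle, Hall's condition holds because $\ell_e\le p$. Otherwise, take a component of the union, with $k$ slots. Its transitions have their requests among its first $k-\lambda$ slots, so there are at most $k$ of them. The condition holds again.

Let $(u,v)$ be an uncut place of the piece $i$. Since $b(v)-b(u)\ge4\lambda$ and $\Delta c_i\le2$, we have $r(v)-r(u)\ge2\lambda$. Hence $\theta(u)<\theta(v)$. In the execution of Lemma \ref{lem_slots}, this place is marked after step $t$ only if
\[
t\in[r(u),r(v))+p\Z\qquad\text{or}\qquad t\in[r(v),r(v)+\lambda)+p\Z .
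\]
The first case means that $c_i(t)$ lies in the place modulo $p$. It concerns $O(L\lambda)$ places per resource, by Proposition \ref{prop_clocks}(b). The second case concerns at most $2\lambda$ places per resource, by the bound on requests. Finally, a resource has $O(L\lambda)$ cut places. No place holds two tokens, so every buffer holds $O(L\lambda)=O(\kappa L^8)$ tokens.
\end{proof}

\subsection{Extension to live marked graphs}
\label{sec_ext}

In a live MG, the initially empty places form an acyclic graph. A {\em sequential order} is a topological order of this graph. Its {\em memory} is the largest number of these places which go from a prefix of the order to the remaining suffix. The $k$th {\em iteration} of an execution consists of the $k$th firing of every transition.

\begin{thm}[Number of tokens for the maximal rate]
\label{th_mg}
There is an absolute constant $C$ with the following property. Consider a live MG with $N$ transitions and any mapping with maximal load $p$. Let
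\[
B=\lceil C\,(N/p)\log^8N\rceil .
\]
If every initially marked place holds at least $B$ tokens, the MG has an execution with period $p$ in which at most $B$ iterations are in progress at any time. If some sequential order has memory $S$, the execution can be chosen so that the initially empty places never hold more than $BS$ tokens in total.
\end{thm}
\begin{proof}
Merge two resources as long as their total load is at most $p$. This only adds constraints, and it leaves at most $2N/p+1\le3N/p$ resources. Regard a sequential order $u_1,\dots,u_N$ as a single route and apply Theorem \ref{th_routes}. For a suitable $C$, the route never holds more than $B-1$ tokens. Let $x_k(t)$ be the number of firings of $u_k$ up to step $t$. Then
\[
x_{k+1}(t)\le x_k(t-1)\qquad\text{and}\qquad x_1(t)-x_N(t)\le B-1 .
\]
We use the same firings in the MG. An initially empty place $(u_k,u_l)$ has $k<l$, so $x_l(t)\le x_k(t-1)$, as required. For an initially marked place $(u_k,u_l)$,
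\[
x_l(t)\le x_1(t-1)+1\le x_N(t-1)+B\le x_k(t-1)+B,
\]
so its token is also available. At any time, each iteration has fired a prefix of the order. Fewer than $B$ of these prefixes are neither empty nor complete. Each of them accounts for at most $S$ tokens in the initially empty places, and the others for none.
\end{proof}

When the MG is a single cycle, its tokens can first be gathered in one place. So $B$ tokens suffice wherever they start. On the other hand, $N/p$ tokens are necessary, because a token causes at most one firing per step. For every cycle and every mapping, Theorem \ref{th_mg} is thus within a factor $O(\log^8N)$ of the optimum.

\section{Lower bounds}
\label{sec_low}

\subsection{A constant number of tokens per resource is not enough}

The example contains runs of many different lengths. Each length needs a token of its own during a constant fraction of the time.

\begin{thm}[Logarithmic lower bound]
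\label{th_log}
Let $k\ge5$ and $q\ge1$ be integers, and let $p=(80k)^k$. There is a cycle with $N=2qp$ transitions, mapped on $2q$ resources of load $p$, which can run at rate $1/p$ only if it holds more than
\[
\frac{qk}{10}=\Theta\Bigl(\frac Np\cdot\frac{\log p}{\log\log p}\Bigr)
\]
tokens.
\end{thm}
\begin{proof}
Put $\Lambda=40k$. Let $\alpha_j=2^{-j}$ for $1\le j<k$ and $\alpha_k=2^{1-k}$, so that $\sum_j\alpha_j=1$. The integers $d_j=\Lambda^j/\alpha_j$ divide $p$. Write $p$ letters $\mathsf a$. After the $i$th one, for each $j$ such that $d_j$ divides $i$, insert a run of $\Lambda^j$ letters $\mathsf b$, said to be of type $j$. The resulting word has $p$ letters $\mathsf b$. It describes a chain of transitions on two resources. The cycle is the concatenation of $q$ copies, on disjoint pairs of resources.

Suppose that it runs at rate $1/p$ with at most $qk/10$ tokens. Let $t$ be uniform in $\{1,\dots,T\}$. Terms $o(1)$ refer to $T\to\infty$. For some copy, the number $n(t)$ of tokens in its input places after step $t$ satisfies $\E\,n(t)\le k/10$. We only count firings in this copy.

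For a prefix of the word, let $\psi_l$ be its number of letters of type $l$, minus $\alpha_l$ times its number of letters $\mathsf a$. Then $-\Lambda^l\le\psi_l\le0$, and $\psi_l=0$ for the empty prefix and for the whole word. Summing $\psi_l$ over the positions of the tokens shows that, in the steps $t+1,\dots,t+\tau$,
\begin{equation}
\label{eq_runs}
\text{the number of firings of type $l$ is at most }\alpha_l\tau+\Lambda^ln(t).
\end{equation}

Fix $j<k$ and take $\tau=4k\Lambda^{j-1}/\alpha_j$. Consider the following events for these $\tau$ steps.
\begin{itemize}
\item The resource $\mathsf b$ is idle at some step. This has probability $o(1)$, since its load is $p$ and the rate is $1/p$.
\item $n(t)>k$. This has probability at most $1/10$.
\item There are at least $\frac32\alpha_j\tau$ firings of type greater than $j$. Since $\sum_{l>j}\alpha_l=\alpha_j$, Markov's inequality bounds the probability by $2/3+o(1)$.
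\item A token enters the first input place of a run of type $j$. This has probability at most $\tau/d_j+o(1)=1/10+o(1)$.
\end{itemize}
With probability at least $2/15-o(1)$, none of them occurs. Then, by \eqref{eq_runs}, the number of firings of type less than $j$ is at most
\[
(1-2\alpha_j)\tau+2k\Lambda^{j-1}=(1-\tfrac32\alpha_j)\tau .
\]
The resource $\mathsf b$ fires $\tau$ times, so some firing has type $j$. Its token was already in a run of type $j$ after step $t$.

Summing over $j<k$ gives $\E\,n(t)\ge\frac2{15}(k-1)-o(1)$. For $k\ge5$ and large $T$, this exceeds $k/10$, a contradiction.
\end{proof}

The same proof applies to one copy taken as a route. So Theorem \ref{th_routes} also needs buffers of size $\Omega(\log N/\log\log N)$, already with two resources.

\subsection{Forks can require large buffers}

\begin{thm}[Lower bound with forks]
\label{th_fork}
For every power of two $q\ge2$, there is a mapped MG with $p=q^2$ and $N=\Theta(q^4)$ which has the following properties. Its components are out-trees of depth one, with empty places. It runs at rate $1/(2p)$ with buffers of size $2$. In every execution at rate $1/p$, some buffer reaches $\sqrt q/8$ tokens.
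\end{thm}
\begin{proof}
Take one root transition for each point $x$ of a $q\times q$ grid, all on one resource. A line is a row or a column, identified with $(\Z/2\Z)^{\log_2q}$. For each line $D$ and each nontrivial character $\chi:D\to\{\pm1\}$, create two resources $(D,\chi,+1)$ and $(D,\chi,-1)$. Each root $x\in D$ feeds a leaf on $(D,\chi,\chi(x))$. Add $p-q/2$ routes of two transitions, going from $(D,\chi,+1)$ to $(D,\chi,-1)$. Every load is $p$.

For the rate $1/(2p)$, fire the roots in turn at odd steps, and their leaves one step later. Start the short routes of each pair of resources at distinct odd steps modulo $2p$, and finish each one two steps later. No buffer holds more than two tokens.

Now consider an execution at rate $1/p$ with buffers of size at most $\beta$. Idle steps have density zero, so there are $p/2$ consecutive steps in which no resource is idle. Let $z_x$ be the number of firings of the root $x$ in these steps. For a pair $(D,\chi)$, let $y$ be the number of its short routes started in these steps. The content of a buffer changes by at most $\beta$, so for both signs
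\[
\Bigl|\,y+\sum_{x\in D:\ \chi(x)=\pm1}z_x-\frac p2\Bigr|\le\beta .
\]
Hence $|\sum_{x\in D}\chi(x)z_x|\le2\beta$. By Parseval's identity, the restriction of $z$ to any line is within Euclidean distance $2\beta$ of its mean on that line.

Let $P_1$ and $P_2$ be the orthogonal projections which average along rows and along columns. Then $|z-P_1z|$ and $|z-P_2z|$ are at most $2\beta\sqrt q$. So
\[
|z-P_1P_2z|\le|z-P_1z|+|P_1(z-P_2z)|\le4\beta\sqrt q .
\]
But $z$ has $q^2$ integer entries, and every entry of $P_1P_2z$ equals $1/2$. The left side is therefore at least $q/2$.
\end{proof}

\section{Results and discussion}
\label{sec_disc}

For unit-time transitions with a fixed mapping, the bound $1/p$ imposed by the busiest resource is reached exactly with a polylogarithmic number of iterations in progress per busy resource, provided that the initially marked places hold enough tokens for these iterations. For routes, each buffer has polylogarithmic size. The constant sizes obtained without sharing in \cite{MS} cannot be kept per resource, and forks can force a polynomial amount of storage on one resource.

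Two questions remain open. The first is the right power of the logarithm, which lies between $1$ and $8$. The second is algorithmic. The latencies of Lemma \ref{lem_eq} come from a fixed point theorem, and we do not know how to compute them in polynomial time.

\end{document}
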